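# How the Shape of a Keep-Out Zone Sets the Convergence Rate of Successive Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *project-and-linearize* procedure depends on a convex keep-out zone only through its shape. This paper asks which feature of that shape determines the number of successions. We answer the question for minimum-energy motion of a single integrator past one planar zone without corners. Let $Q$ be the correlation integral of the curvature measure of the arc that the optimal trajectory wraps. Under a mild condition at the ends of this arc, reaching a cost gap $\varepsilon^2$ takes on the order of $\int_\varepsilon dm/Q^{-1}(m)$ successions. The upper bound holds for all nearly optimal initial guesses. The lower bound holds on an open set of them whenever the bending energy $\int\kappa^2ds$ is large or infinite. In particular, convergence is linear exactly when the bending energy is finite. For $\ell^p$ balls with $1<p<3/2$, the gap decays like $k^{-4(p-1)/(3-2p)}$. Retiming each iterate to constant speed makes convergence superlinear for all these zones.

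**Keywords:** Optimal control, State constraints, Successive convexification, Convergence rate, Bending energy, Correlation dimension

## 1. Introduction

Collision avoidance makes trajectory planning non-convex even when the obstacles are convex. Mao et al. (2017) handle this by projecting each point of the current trajectory onto the obstacle and imposing the supporting half-space found there. Their successive convexification (`SCvx`) algorithm keeps every iterate feasible and needs no trust region. Their convergence proof assumes twice differentiable constraints, and they leave less regular obstacles to future work. In real-time use, one also needs to know how many successions a given obstacle will cost.

Several later results concern a fixed time grid. Liu et al. (2018) analyze the closely related convex feasible set algorithm. Mao and Açıkmeşe (2021) extend project-and-linearize to nonsmooth zones and state a superlinear rate. Messerer et al. (2021) characterize the local linear rate of sequential convex programming for smooth finite-dimensional programs.

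In continuous time, Bonalli et al. (2023) study limit points of sequential convex programming for smooth problems. Werner et al. (2026) use the same time-varying supporting planes for minimum-time planning and prove that the costs converge. Amiri et al. (2026) linearize ball constraints and bound the error due to polynomial discretization. None of these works determines the rate from the shape of a general convex obstacle, for which the Hessians of a classical rate analysis need not exist.

In this paper, we find that the slow component of the error is the *timing* of the trajectory. Each half-space is attached to an instant, so a trajectory can change its schedule only by lifting off the obstacle. A shift of size $r$ costs about $rQ(r)$ and gains about $rm$, where $m$ is the timing error. One succession should therefore reduce $m$ by about $Q^{-1}(m)$. We prove this from both sides. The contributions are:

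- Matching upper and lower bounds on the number of successions for zones with merely $C^1$ boundary. The lower bound holds along individual runs and also limits every grid-independent bound for the discrete algorithm.
- A characterization of linear convergence by finite bending energy, which then acts as the condition number.
- A retiming step that gives superlinear convergence, governed by the same function $Q$.

Some ingredients are borrowed. The taut string is a standard tool in statistics (Davies and Kovac, 2001), and the correlation integral comes from Grassberger and Procaccia (1983). Alternating a tangent-space minimization with a nonexpansive projection goes back at least to Alouges (1997). Reparametrizing by arclength between updates is familiar from the string method (E et al., 2002).

## 2. Successive Convexification

### 2.1 Problem Formulation

Let $K\subset\mathbb R^2$ be a compact convex body with $C^1$ boundary. Let $x_{\rm s},x_{\rm f}\notin K$ be points whose connecting segment meets $\operatorname{int}K$. We minimize
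$$P(y)=\int_0^1|\dot y|^2dt$$
over $F=\{y\in Y: y(t)\notin\operatorname{int}K\text{ for all }t\}$. Here $Y$ is the set of $H^1$ curves from $x_{\rm s}$ to $x_{\rm f}$. Vertical cylinders in $\mathbb R^3$ reduce to this case, because the vertical coordinate decouples.

**Hypothesis 1.** One of the two taut paths around $K$ is strictly shorter than the other.

Scale this path to length one, and let $\gamma$ be its unit-speed parametrization, extended linearly beyond $[0,1]$. It is the unique minimizer. It follows $\partial K$ on an interval $I=[s_0,s_1]\subset(0,1)$, and elsewhere it is straight and disjoint from $K$. Define the *gap*
$$G(z)=P(z)-1 .$$
By weak compactness and uniqueness, $G(z)\to0$ implies $z\to\gamma$ uniformly.

Let $\tau=\gamma'$, and let $n$ be the continuous unit normal that points out of $K$ on $I$. The *curvature measure* $\mu$ is defined by $d\tau=-n\,d\mu$. It is nonnegative, has no atoms, and is supported in $I$. Put
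$$\omega(r)=\int_{\mathbb R}\mu([s,s+r])^2ds,\qquad Q(r)=\frac{\omega(r)}r=\iint\Big(1-\frac{|s-s'|}r\Big)_+d\mu(s)\,d\mu(s').$$
The correlation integral $Q$ is continuous and strictly increasing, with $Q(0+)=0$. Write
$$R=Q^{-1},\qquad \Psi(\varepsilon)=\int_\varepsilon^{Q(1)}\frac{dm}{R(m)} .$$

Fix $\delta>0$ with $2\delta\le\min\{s_0,1-s_1,\mu(I)\}$. For $r\le1$, the Minkowski inequality, the double integral and the Cauchy–Schwarz inequality give, respectively,
$$\omega(2r)\le4\omega(r),\qquad \mu([s,s+r])^2\le2Q(2r)\le4Q(r),\qquad Q(r)\ge2\delta^2r. \tag{1}$$
In particular, $\Psi(\varepsilon)\to\infty$ as $\varepsilon\to0$.

The *bending energy* is $B=\int\kappa^2ds$ if $d\mu=\kappa\,ds$, and $B=\infty$ if $\mu$ has no density. The ratio $Q(r)/r$ is the squared $L^2$ norm of a mollification of $\mu$, so
$$\lim_{r\to0}Q(r)/r=B. \tag{2}$$

### 2.2 Project and Linearize

For $x\notin\operatorname{int}K$, let $\bar x$ be its projection onto $K$, and let $\nu(x)$ be the outer unit normal at $\bar x$. Set $l(y,x)=\nu(x)\cdot(y-\bar x)$. One succession maps $z\in F$ to
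$$z^+=\operatorname*{argmin}_{y\in F_z}P(y),\qquad F_z=\{y\in Y: l(y(t),z(t))\ge0\text{ for all }t\}.$$
As in Mao et al. (2017), $z\in F_z\subseteq F$. Hence $\Delta(z)=G(z)-G(z^+)\ge0$.

The subproblem has a strictly feasible point $y^\circ=z+t(1-t)\tilde\nu$, where $\tilde\nu$ is a smooth uniform approximation of $\nu(z(\cdot))$. Below, $\|\cdot\|$ denotes the $L^2$ norm.

**Lemma 1 (Optimality).** *Let $y=z^+$. Then*
$$\|\dot w-\dot y\|^2\le P(w)-P(y)\quad\text{for all }w\in F_z. \tag{3}$$
*Moreover, $\ddot y=-\nu(z(\cdot))\lambda$ for a finite measure $\lambda\ge0$ supported where $l(y(t),z(t))=0$.*

*Proof.* Inequality (3) restates $\int\dot y\cdot(\dot w-\dot y)\ge0$. The constraint takes values in $C[0,1]$ and has a strictly feasible point. By the Lagrange multiplier theorem (Luenberger, 1969, §8.3), there is a measure $\lambda\ge0$ satisfying complementary slackness such that $y$ minimizes $P(w)-2\int l(w,z)\,d\lambda$ over $Y$. ∎

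### 2.3 The `SCvx` Algorithm

The algorithm iterates $z^{(k+1)}=(z^{(k)})^+$. We write $G_k=G(z^{(k)})$ and $m_k=\sqrt{G_k}$, and study
$$N(\varepsilon)=\min\{k:G_k\le\varepsilon^2\}.$$
The discrete algorithm uses piecewise linear curves with nodes $i/T$ and imposes the constraints only at the nodes. The next lemma connects the two versions.

**Lemma 2 (Continuity).** *Let $z_T\to z\in F$ uniformly, where the $z_T$ either belong to $F$ or are feasible on grids of step $1/T$. Then the corresponding successors converge to $z^+$ in $H^1$.*

*Proof.* For $0<\theta<1$, the curve $(1-\theta)z^++\theta y^\circ$ satisfies the constraints of $F_z$ with uniform slack. For large $T$, this curve or its interpolant is therefore admissible, and interpolation does not increase $P$. Thus $\limsup P(z_T^+)\le P(z^+)$. Every weak limit point of $z_T^+$ is a uniform limit point, so it lies in $F_z$ and must equal $z^+$. Convergence of the energies makes the convergence strong. ∎

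The discrete optimal values tend to $1$, by interpolation of $\gamma$ and the same compactness argument. If the discrete algorithm starts from samples of $z^{(0)}$, its count $N_T$ therefore satisfies
$$N(\varepsilon)\le\liminf_{T\to\infty}N_T(\varepsilon)\le\limsup_{T\to\infty}N_T(\varepsilon)\le N(\varepsilon/2). \tag{4}$$

## 3. Convergence Analysis

The algorithm also sees the boundary just beyond the wrapped arc. We assume that this part is no rougher than $Q$ allows.

**Hypothesis 2.** There is $H$ such that $|\nu(x)-\nu(x')|^2\le HQ(|x-x'|)$ for all $x,x'\in\partial K$ sufficiently close to each other and to $\gamma(I)$.

By (1), this is automatic on $\gamma(I)$ itself. It therefore holds whenever $\partial K$ is $C^{1,1/2}$ on two short arcs beyond the ends. For a $C^{1,1}$ boundary one can take $H=1$.

Throughout, the positive constants $c,C$ depend only on $H$ and $\delta$. "Small" means below a threshold that may depend on $K$ and the endpoints. All gaps and all scales $r>0$ in this section are small.

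Fix a small $\eta<\delta/7$ and put $J=[s_0-\eta,s_1+\eta]$. Since $\nu(\gamma(t))=n(t)$ on $I$, continuity gives the following property:

> (∗) On any interval of length $6\eta$ that meets $J$, any two of the vectors $n(t)$, $\nu(z(t))$ have inner product at least $1/2$.

As $G(z)\to0$, we have $l(z^+(t),z(t))\to\operatorname{dist}(\gamma(t),K)$ uniformly. Hence the multiplier $\lambda$ is supported in $J$.

Call $z\in F$ *outer* if, for every $t$,
$$z(t)=\gamma(s)+d\,n(s)\quad\text{with }d\ge0,\ |s-t|\le\eta .$$
Two points $x,x'$ of this form, with parameters $|s-s'|\le 3\eta$, satisfy
$$(x-x')\cdot(\gamma(s)-\gamma(s'))\ge|\gamma(s)-\gamma(s')|^2$$
by local convexity of $\gamma$. It follows that $s=s_z(t)$ is unique, belongs to $H^1$, fixes $0$ and $1$, and satisfies $|\dot s_z|\le|\dot z|$.

Define the *lead* $u_z=s_z-t$ and the *excess length* $e_z=\int|\dot z|-1$. With $X=P(z)-\|\dot s_z\|^2\ge0$, we have
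$$G=X+\|\dot u_z\|^2,\qquad \|u_z\|_\infty\le\tfrac12\sqrt G,\qquad 0\le e_z\le\tfrac12G. \tag{5}$$

**Lemma 3 (Iterates are outer).** *The successor $y=z^+$ is outer.*

*Proof.* Minimizing $|y(t)-\gamma(s)|$ over $|s-t|\le\eta$ gives $y(t)=\gamma(s)+d\,n(s)$, with $|s-t|$ and $|d|$ small. If $s\in I$, then $d<0$ would put $y(t)$ in $\operatorname{int}K$.

Suppose $s<s_0$. Then $d=\phi(t)$, where $\phi=n(s_0)\cdot(y-x_{\rm s})$. By Lemma 1 and (∗), $\phi$ is concave on $[0,s_0+\eta]$, and $\phi(0)=0$. The function $\tau(s_0)\cdot(y-\gamma(s_0))$ is negative at $t$ and positive at $s_0+\eta$. At an intermediate zero $t'$, the point $y(t')$ is close to $\gamma(s_0)$ and on its normal line, so $\phi(t')\ge0$. Concavity gives $\phi(t)\ge0$. The case $s>s_1$ is symmetric. ∎

The next lemma bounds the cost of changing the schedule.

**Lemma 4 (Lifting).** *There are piecewise $C^1$ curves $\Gamma_r$, converging uniformly to $\gamma$ as $r\to0$, with*
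$$\int_{\mathbb R}\big||\Gamma_r'|^2-1\big|\le C\omega(r)$$
*and the following property. If $z$ is outer, and $\sigma\in H^1$ fixes $0$ and $1$ and satisfies $|\sigma-s_z|\le r$, then $\Gamma_r\circ\sigma\in F_z$. In particular, letting $r\to0$ gives $\gamma\circ s_z\in F_z$.*

*Proof.* Let $\chi_0$ equal $1$ on $[s_0-2\eta,s_0+r]$ and fall linearly to zero over a length $r$ on each side. Define $\chi_1$ symmetrically at $s_1$. Put
$$\Gamma_r(\xi)=3\gamma(\xi)-\gamma(\xi-2r)-\gamma(\xi+2r)+2r\sqrt{HQ(r)}\sum_{i=0,1}\chi_i(\xi)\,n(s_i).$$
This curve agrees with $\gamma$ near $0$ and $1$.

Write $\Gamma_r'=\tau+D_1+D_2$, where $D_1=2\tau-\tau(\cdot-2r)-\tau(\cdot+2r)$. Since $\tau$ is a unit vector,
$$2\tau\cdot D_1=\sum_\pm|\tau-\tau(\cdot\pm2r)|^2\ge\tfrac12|D_1|^2 .$$
The middle expression has integral at most $2\omega(2r)$. The term $D_2$ is supported on four intervals of length $r$. There $|D_2|^2\le CQ(r)$, and $|\tau\cdot D_2|\le CQ(r)$ by (1). This proves the integral bound.

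For feasibility, fix $t$ and write $x=z(t)$, $s=s_z(t)$, $\xi=\sigma(t)$ and $\nu=\nu(x)$. If $s\notin J$, the constraint is slack. Otherwise, (∗) shows that $g=-l(\gamma(\cdot),x)$ is convex on $[s-2\eta,s+2\eta]$, and that
$$l(\Gamma_r(\xi),x)\ge g(\xi-2r)+g(\xi+2r)-3g(\xi)+r\sqrt{HQ(r)}\,\big(\chi_0(\xi)+\chi_1(\xi)\big). \tag{6}$$

*Case 1: $s\in I$.* Here $\bar x=\gamma(s)$, so $g\ge0=g(s)$. If $\xi\ge s$, convexity and $\xi-s\le r$ give $g(\xi+2r)\ge3g(\xi)$. If $\xi\le s$, they give $g(\xi-2r)\ge3g(\xi)$. Thus (6) is nonnegative.

*Case 2: $s<s_0$.* Here $\chi_0(\xi)=1$. By convexity of $g$, it suffices to show $g(\xi)\le r\sqrt{HQ(r)}$.

Write $x=\gamma(s)+d\,n(s_0)$. The line of the first segment of $\gamma$ supports $K$, so $\nu\cdot(x-\gamma(s_0))\ge|x-\bar x|\ge d$. This forces $\nu\cdot\tau(s_0)\le0$, and hence $g$ is nondecreasing. The segment $[\bar x,x]$ meets that line at a point $x'$ with $\nu\cdot(x'-\gamma(s_0))\ge0$. Consequently $x'=\gamma(s')$ with $s\le s'\le s_0$, and $x'$ also projects to $\bar x$.

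Let $x''=\gamma(s'+r)$. Since $\nu(x'')\cdot(x''-\bar x)\ge0$, we have $|x'-\bar x|\ge\nu(x'')\cdot(x'-x'')$. Therefore
$$g(\xi)\le g(s'+r)=\nu\cdot(x'-x'')-|x'-\bar x|\le r\,|\nu(x')-\nu(x'')|.$$
Hypothesis 2 and nonexpansiveness of the projection finish this case. The case $s>s_1$ is symmetric. ∎

We now choose the best schedule within distance $r$ of the current one.

**Lemma 5 (Descent).** *Let $z$ be outer, $s=s_z$ and $\Delta=\Delta(z)$. There is $\sigma$ as in Lemma 4 such that the total variation $V$ of $\dot\sigma$ satisfies*
$$X+\|\dot s-\dot\sigma\|^2+rV\le E:=\Delta+C\omega(r). \tag{7}$$
*Moreover, with $S_z=\{t:\dot s(t)<1/2\}$,*
$$\int_{S_z}(1+|\dot s|)^2dt\le72\Delta,\qquad e_z\le73\Delta. \tag{8}$$

*Proof.* Let $\sigma$ be the taut string, that is, the minimizer of $\|\dot\sigma\|^2$ subject to $|\sigma-s|\le r$ and the end conditions. It is locally convex where $\sigma>s-r$ and locally concave where $\sigma<s+r$. Thus $\ddot\sigma$ is a finite measure and $\int(\sigma-s)\ddot\sigma=rV$. Integrating by parts gives
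$$P(z)=X+\|\dot\sigma\|^2+\|\dot s-\dot\sigma\|^2+2rV.$$

Let $f=|\Gamma_r'|^2-1$ and $\Phi(\xi)=\int_0^\xi f$. Another integration by parts gives
$$\int f(\sigma)\dot\sigma^2=\Phi(1)-\int\big(\Phi(\sigma)-t\Phi(1)\big)\ddot\sigma\le(1+2V)\|f\|_{L^1}.$$
Since $Q(0+)=0$, we have $2\|f\|_{L^1}\le r$. Lemma 4 now yields
$$P(z^+)\le P(\Gamma_r\circ\sigma)\le\|\dot\sigma\|^2+C\omega(r)+rV,$$
and (7) follows.

Next take any small $r>8\Delta$, so that $E\le r/4$. Then $V\le1/4$. As $\dot\sigma$ has mean one, $\dot\sigma\ge3/4$. On $S_z$ this gives $\dot\sigma-\dot s\ge(1+|\dot s|)/6$, so the integral in (8) is at most $9r$. Let $r\downarrow8\Delta$.

Finally, $X\le\Delta$ because $\gamma\circ s\in F_z$. The integrand of $e_z=\int(|\dot z|-\dot s)$ is at most $|\dot z|^2-\dot s^2$ off $S_z$. On $S_z$ it is at most $|\dot z|^2-\dot s^2+1+2|\dot s|$. Hence $e_z\le X+72\Delta$. ∎

Lemma 5 will give the upper bound. For the lower bound, we average the lead over the places where curvature concentrates at scale $r$. Put
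$$\psi(\xi)=\mu([\xi,\xi+r])^2,\qquad W(\xi)=\frac1{\omega(r)}\int_{-\infty}^\xi\psi,\qquad M_r(z)=\int_0^1\big(W(s_z(t))-W(t)\big)dt .$$
The last integrand vanishes off $J$, and replacing $s_z(t)$ by $t+h$ for a small constant $h$ gives the value $h$. Since $W$ is nondecreasing,
$$\min_Ju_z\le M_r(z)\le\max_Ju_z. \tag{9}$$

**Lemma 6 (Slow change of the lead).** *There is a constant $C_1$ such that every outer $z$ satisfies*
$$|M_r(z^+)-M_r(z)|\le C_1\Big(r+\frac{\Delta(z)+\Delta(z^+)}{Q(r)}\Big).$$

*Proof.* Mark quantities belonging to $z^+$ by a superscript $+$, and let $p=\gamma\circ s$. We have $p\in F_z$ and $z^+,p^+\in F_{z^+}$. Applying (3) along the chain $p,z^+,z^{++},p^+$ gives
$$\|\dot p-\dot p^+\|\le\sqrt\Delta+2\sqrt{\Delta^+}.$$

Let $\theta(t)$ be the $\mu$-measure of the interval between $s(t)$ and $s^+(t)$, which is small. On $U=[0,1]\setminus(S_z\cup S_{z^+})$,
$$|\dot p-\dot p^+|^2\ge\dot s\,\dot s^+|\tau(s)-\tau(s^+)|^2\ge c\,\theta^2 .$$
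Hence $\int_U\theta^2\le C(\Delta+\Delta^+)$.

For $\xi\le\xi'$ we have $\int_\xi^{\xi'}\psi\le r\,\mu([\xi,\xi'+r])^2$. Therefore
$$Q(r)\,|W(s)-W(s^+)|\le2\big(\theta^2+\psi(s)+\psi(s^+)\big).$$
Since $\int_0^1\psi(s)\dot s\,dt=\omega(r)$ and $\psi\le1$, (8) gives
$$\int_U\psi(s)\,dt\le2\omega(r)+2\int_{S_z}|\dot s|\le2\omega(r)+C\Delta,$$
and likewise for $s^+$. The complement of $U$ has measure at most $C(\Delta+\Delta^+)$, and there we use $Q(r)|W(s)-W(s^+)|\le1$. Integrate and divide by $Q(r)$. ∎

To apply Lemma 6 along an entire run, we must show that the lead stays comparable to $\sqrt G$. We do this with a maximum principle for the lead measured in arclength,
$$v_z(t)=\frac1{1+e_z}\int_0^t|\dot z|-t .$$
The function $\int_0^t|\dot z|-s_z(t)$ increases from $0$ to $e_z$, so
$$\|v_z-u_z\|_\infty\le e_z. \tag{10}$$

Call an outer $z$ *regular* if its speed is constant on each component of $[0,1]\setminus J$. Every successor is regular by Lemmas 1 and 3. For regular $z$, let $\hat v$ be the least concave majorant of $v=v_z$, and let $a=\max v$. By (5) and (10), $a\le\sqrt G$.

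Both $v$ and $\hat v$ vanish at $0$ and $1$ and are affine on those two components. Hence $|\hat v'|\le a/\delta$, and $\hat v\ge\delta a$ on $J$. If $a>0$, define
$$\beta=\max_J\,(1-v/\hat v),$$
so that $(1-\beta)\hat v\le v\le\hat v$ on $[0,1]$.

**Lemma 7 (Near concavity).** *Let $z$ be regular, with $a>0$ and $\beta\le1$. Put $\rho=e_z+e_{z^+}$. Then*
$$a^+\le a+\rho,\qquad\text{and}\qquad \beta^+\le\beta+\frac{2\rho}{\delta a^+}\ \text{ if }a^+>0. \tag{11}$$
*Moreover, with $E$ as in (7),*
$$G(z)\le\frac{2a^2}{\delta^2}+\frac Er\,(6r+4e_z+4\beta a). \tag{12}$$

*Proof.* Let $y=z^+$. Take $t\in\operatorname{supp}\lambda$ with $s_y(t)>s_z(t)$. By Lemma 1 and (∗), the function $\phi=l(y(\cdot),z(t))$ is concave on $[t-\eta,t+\eta]$, and $\phi(t)=0$. At some earlier time $t'$ in this interval, $s_y(t')=s_z(t)$. Since $y$ is outer and $\gamma\circ s_z\in F_z$, we have $\phi(t')\ge0$. Hence $\dot\phi(t\pm)\le0$.

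The product rule for functions of bounded variation reads
$$d|\dot y|^2=-\big(\dot y(t+)+\dot y(t-)\big)\cdot\nu(z(t))\,d\lambda .$$
It shows that the speed of $y$ is locally nondecreasing where $s_y>s_z$. Symmetrically, the speed is locally nonincreasing where $s_y<s_z$. By (10), $v^+$ is locally convex where $v^+>v+\rho$ and locally concave where $v^+<v-\rho$.

On a component of $\{v^+>\hat v+\rho\}$, the function $v^+-\hat v-\rho$ would be positive, convex, and zero at both ends. This is impossible, so $\hat v^+\le\hat v+\rho$.

Suppose that $v^+-(1-\beta)\hat v^+$ has a minimum below $-2\rho$, and let $t_0\in(0,1)$ be its leftmost minimizer. Then $v^+(t_0)<\hat v^+(t_0)$, so $\hat v^+$ is affine near $t_0$. Also
$$v^+(t_0)<(1-\beta)\hat v(t_0)-\rho\le v(t_0)-\rho,$$
so $v^+$ is concave near $t_0$. A concave function with an interior minimum is constant, which contradicts the choice of $t_0$. Thus $v^+\ge(1-\beta)\hat v^+-2\rho$, and (11) follows.

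For (12), take $\sigma$ from Lemma 5. By (5) and (7),
$$G\le2E+2\|\dot\sigma-1\|^2. \tag{13}$$
Convexity of the square and integration by parts give
$$\|\dot\sigma-1\|^2\le\|\hat v'\|^2+2V\|\sigma-t-\hat v\|_\infty\le\frac{a^2}{\delta^2}+\frac{2E}r(r+e_z+\beta a).\qquad∎$$

These estimates reproduce themselves over blocks of successions. Subscripts $k$ now refer to $z^{(k)}$. Let $A=576/\delta^4$. Call the index $k$ *good* if $z^{(k)}$ is regular and
$$G_k<Aa_k^2,\qquad \beta_k+C_*(m_k+m_{k+1})<\beta_* .$$
The constants $C_*$ and $\beta_*\le1/4$ are fixed in the next proof.

**Lemma 8 (Invariance).** *There is $B_0$, depending only on $H$ and $\delta$, with the following property. If $B\ge B_0$ and $k$ is good, then there is a good $k'>k$ with*
$$m_{k'}\ge c\,m_k,\qquad k'-k\ge c\,m_k/R(Cm_k).$$

*Proof.* Put $a=a_k$, so that $a\le m_k\le\sqrt A\,a$. Choose
$$C_2=\frac{16C_1A}\delta,\qquad r=R(C_2a),\qquad b=\Big\lfloor\frac{\delta a}{8C_1r}\Big\rfloor,\qquad k'=k+b.$$
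By (2), $r/a=C_2r/Q(r)\le2C_2/B_0$. For large $B_0$ we therefore have $b\ge\delta a/(16C_1r)\ge1$.

For $j\ge k$ we have $e_j\le Aa^2\le\delta a/8$, since $a$ is small. By (9) and (10), $M_r(z^{(k)})\ge\delta a/2$. Summing Lemma 6 gives, for $k\le j\le k'$,
$$M_r(z^{(j)})\ge\frac{\delta a}2-C_1br-\frac{2C_1Aa^2}{C_2a}\ge\frac{\delta a}4 .$$
Hence $a_j\ge\delta a/8$ throughout the block. This gives both stated bounds, and it remains to show that $k'$ is good.

As long as $\beta_j\le1$, (8) and (11) give
$$\beta_{j+1}-\beta_j\le\frac{C(G_j-G_{j+2})}a\le C_*(m_j-m_{j+2}),$$
where the last step uses $m_j\le\sqrt A\,a$ and defines $C_*$. By induction, $\beta_j+C_*(m_j+m_{j+1})<\beta_*$ for $k\le j\le k'$. Likewise $a_j\le a+CG_k\le2a$.

Suppose that $G_{k'}\ge Aa_{k'}^2$. Then $G_j\ge9a^2/\delta^2$ throughout the block, and (12) gives
$$a^2\le\big(\Delta_j+CC_2ra\big)\frac{\zeta a}r,\qquad \zeta=\frac{6r}a+4Aa+8\beta_* .$$
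Thus $\Delta_j\ge ra(1/\zeta-CC_2)$. We can make $\zeta$ as small as we like by taking $B_0$ large, $\beta_*$ small and the gap small. Summing over the block then gives
$$Aa^2>G_k\ge\frac{\delta a^2}{16C_1}\Big(\frac1\zeta-CC_2\Big),$$
which is false for small $\zeta$. ∎

We can now state the main result.

**Theorem 9 (Number of successions).** *Under Hypotheses 1 and 2, there are constants $c,C,B_0$ depending only on $H$ and $\delta$, and a threshold $g_0>0$, such that the following hold.*

*(i) If $G(z^{(0)})<g_0$, then $N(\varepsilon)\le C\,\Psi(c\varepsilon)$ for all sufficiently small $\varepsilon$.*

*(ii) If $B_0\le B\le\infty$, there is a relatively $H^1$-open set $\mathcal U\subset F$, with $\gamma$ in its closure, such that every $z^{(0)}\in\mathcal U$ satisfies*
$$c\,\Psi(C\varepsilon)\le N(\varepsilon)\le C\,\Psi(c\varepsilon)$$
*for all sufficiently small $\varepsilon$.*

*(iii) The gap converges at least linearly from every nearly optimal initial guess if and only if $B<\infty$. If $B_0\le B<\infty$, then for each $z^{(0)}\in\mathcal U$ and all sufficiently small $\varepsilon$,*
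$$cB\log(1/\varepsilon)\le N(\varepsilon)\le CB\log(1/\varepsilon).$$

*Proof.* (i) Let $k\ge1$, so that $z^{(k)}$ is outer. Inequality (13) holds for every outer trajectory. Since $\|\dot\sigma-1\|\le V\le E/r$, it gives
$$m_k^2\le2E+2(E/r)^2 .$$
Take $r=R(cm_k)$. For small $c$, (1) gives $r\le m_k/2$, and hence $E\ge rm_k/2$. Decreasing $c$ if necessary, we also have $C\omega(r)=Ccrm_k\le rm_k/4$. Thus $\Delta_k\ge rm_k/4$, and
$$m_k-m_{k+1}\ge R(cm_k)/8 .$$
Since $R$ is increasing, $\int_{m_{k+1}}^{m_k}dm/R(cm)\ge1/8$. Summation gives $N(\varepsilon)\le2+(8/c)\Psi(c\varepsilon)$.

(ii) Let $\mathcal U$ consist of the initial guesses with gap below $g_0$ whose run has a good index $k\ge1$. Goodness is defined by strict inequalities between quantities that are continuous in $H^1$. Hence $\mathcal U$ is open by Lemma 2.

Let $u$ be the tent function that vanishes at $0$ and $1$ and has small height $a$ at $s_0$. For $z^{(0)}(t)=\gamma(t+u(t))$ we have $v=u$, $\beta=0$ and $G\le a^2/\delta^2$. The index $0$ is therefore good, and $z^{(0)}\in\mathcal U$ by Lemma 8. These curves tend to $\gamma$ in $H^1$ as $a\to0$.

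For a run from $\mathcal U$, Lemma 8 produces good indices $k_0<k_1<\cdots$ with $m_{k_{i+1}}\ge cm_{k_i}$ and, for a suitable constant $C_3$,
$$k_{i+1}-k_i\ge c\int_{m_{k_{i+1}}}^{m_{k_i}}\frac{dm}{R(C_3m)} .$$
Choose $i$ with $k_i\le N(\varepsilon)<k_{i+1}$. Then $m_{k_i}\le C\varepsilon$, so
$$N(\varepsilon)\ge c\int_{C\varepsilon}^{m_{k_0}}\frac{dm}{R(C_3m)} .$$
Since $\Psi(\varepsilon)\to\infty$, this is the stated lower bound.

(iii) By (2), $\Psi(\varepsilon)/\log(1/\varepsilon)\to B$, whether $B$ is finite or not. Apply (i) and (ii). ∎

Since the slow error is one of timing, it can be removed without solving another convex program.

**Theorem 10 (Retiming).** *Under Hypotheses 1 and 2, reparametrize each iterate $z^{(k)}$, $k\ge1$, to constant speed before projecting. If the initial gap is small, then*
$$G_{k+1}\le C\,G_k\,Q(G_k)\qquad(k\ge1).$$
*Convergence is therefore superlinear. Its order is at least $1+D$ if $Q(r)=O(r^D)$, and at least two if $B<\infty$.*

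*Proof.* Retiming does not increase $P$, so we may assume $G_k>0$. By (5) and (10), the retimed curve $\tilde z$ is outer and $|s_{\tilde z}(t)-t|\le e_k\le G_k$. Lemma 4, with $r=G_k$ and $\sigma(t)=t$, gives $\Gamma_r|_{[0,1]}\in F_{\tilde z}$. Hence $G_{k+1}\le C\omega(G_k)$. ∎

## 4. Examples

Suppose $Q(r)\asymp r^D$ with $0<D<1$, so that $D$ is the correlation dimension of the curvature measure. Then $\Psi(\varepsilon)\asymp\varepsilon^{1-1/D}$, and every run from $\mathcal U$ satisfies
$$G_k\asymp k^{-2D/(1-D)} .$$

**Superellipses.** Let $K$ be an $\ell^p$ ball with $1<p<2$, and suppose the wrapped arc passes through a point on a coordinate axis. At arclength $s$ from such a point, $\kappa\asymp|s|^{p-2}$. Therefore
$$Q(r)\asymp r^{2p-2}+r\int_r^1s^{2p-4}ds .$$
The normal is Hölder continuous with exponent $p-1$, so Hypothesis 2 holds. Theorems 9 and 10 give the following rates.

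| Zone | $Q(r)\asymp$ | Gap $G_k$ | Order with retiming |
|---|---|---|---|
| $3/2<p<2$ | $r$ | $e^{-\Omega(k)}$ | at least $2$ |
| $p=3/2$ | $r\log(1/r)$ | $e^{-\Theta(\sqrt k)}$ on $\mathcal U$ | every order below $2$ |
| $1<p<3/2$ | $r^{2p-2}$ | $\Theta\big(k^{-4(p-1)/(3-2p)}\big)$ on $\mathcal U$ | at least $2p-1$ |

By (4), when $p\le3/2$ the unmodified discrete algorithm has no linear or superlinear bound that is uniform in the grid.

**Rounded polygons.** Take a convex polygon around which the shortest path is unique, and inflate it by a small safety margin $\varrho$. Then $B\asymp1/\varrho$, while $H$ and $\delta$ can be chosen independently of $\varrho$. On the corresponding sets $\mathcal U$,
$$N(\varepsilon)\asymp\varrho^{-1}\log(1/\varepsilon)\qquad(\varepsilon\to0),$$
with constants independent of $\varrho$. The work per digit is thus inversely proportional to the margin.

**Singular curvature.** Suppose $\mu$ is a scaled middle-thirds Cantor measure on an interior part of the wrapped arc, and $\partial K$ is $C^{1,1}$ elsewhere. Then $D=\log2/\log3$, and $G_k\asymp k^{-3.419\ldots}$ on $\mathcal U$. This boundary has the same Hölder exponent as the $\ell^{1+D}$ ball, for which convergence is linear. The Hölder exponent therefore does not determine the rate.

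**Remark.** A corner makes $Q(0+)>0$, and the algorithm can then stop altogether. Take $K=[-2,0]^2$, with endpoints $(-\frac12,0)$ and $(0,-\frac12)$ on its boundary. Let $z$ follow the two faces, at constant speed on each, and pass the corner at time $t_c$. By continuity, every $y\in F_z$ has both coordinates nonnegative at $t_c$. Hence
$$P(y)\ge\frac1{4t_c}+\frac1{4(1-t_c)}=P(z).$$
Every $t_c\in(0,1)$ gives a fixed point, although only $t_c=1/2$ is optimal.

## 5. Conclusion

For minimum-energy motion past a convex planar zone, the correlation integral of the curvature governs the rate of project-and-linearize. Finite bending energy gives linear convergence, and curvature of correlation dimension below one gives a sharp power law. A constant-speed retiming makes both cases superlinear.

The results are local and concern one zone with single-integrator dynamics. Several zones, general three-dimensional zones and higher-order dynamics remain to be treated. For higher-order dynamics the retiming step would itself have to be redesigned.
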